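# A Universal Resampling Bound and Confidence Statements for Groups of Trend Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that resampling rarely understates the variability of a statistic by more than a universal factor, whatever the statistic is. Consider an estimator with values in an arbitrary metric space, and let $\widehat R$ be the upper $\gamma$-quantile of its distances to half-sample replicates. Two independent studies then differ by more than four times the larger of their radii with probability at most $8\gamma$. This holds at every sample size, with no assumption on the estimator, and the factor 4 is optimal. For the bootstrap, the optimal factor is 6. We apply the result to panels of time series with nonparametric trends. For a general clustering algorithm, we obtain confidence bounds on the number of misplaced series and on the number of groups, and a pooled multiscale test of where the groups differ. The groups need not be separated or consistently estimable.

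## 1 Introduction

Researchers who observe many time series often want to know which of them share a trend, and in which periods the others depart from it. Khismatullina and Vogt (2022), henceforth KV, study these questions in the model
$$
Y_{it}=m_i(t/T)+\beta_i^\top X_{it}+\alpha_i+\varepsilon_{it},\qquad 1\le i\le n,\ 1\le t\le T. \tag{1.1}
$$
They build a multiscale test, feed it into a clustering algorithm, and prove that the estimated groups are the true ones with asymptotic probability at least $1-\alpha$.

This guarantee, like the related theory of Vogt and Linton (2020), presupposes that distinct trends are far enough apart for every series to be classified correctly. The data cannot confirm this condition. If it fails, the theory does not say whether two series are misplaced or half of them. Nor is it then valid to pool the series within clusters and compare the clusters as if they had been given in advance.

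A common informal check is to rerun the algorithm on random parts of the data and see how much the answer moves (e.g. Felsenstein, 1985). Standard bootstrap theory does not cover this check, since a partition is a discontinuous, high-dimensional statistic. We prove that the check is nevertheless valid, up to a universal factor, for every statistic.

For trend curves, the method works as follows. Cut the time axis into blocks, assumed independent for the moment, and rerun the algorithm on 319 random halves of the blocks. Let $\widehat R$ be the largest number of series by which a rerun differs from the original clustering. If series with the same trend are exchangeable, we can make the following statement.

> *With probability at least 95%, one can remove at most $36\widehat R$ series so that no two remaining series with the same trend lie in different clusters.*

Neither constant depends on $n$, $T$, the error distribution or the algorithm.

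Few earlier results on resampling apply to arbitrary statistics. The Efron–Stein (1981) inequality makes the jackknife variance conservative on average, but does not control the chance that its observed value is far too small. Hartigan's (1969) exact subsample intervals concern means of symmetric variables. The assumption-free bounds for stability selection (Shah and Samworth, 2013) treat one variable at a time and do not vanish as the required agreement tends to one. The HulC (Kuchibhotla et al., 2024) uses disjoint batches, which shrink as the confidence level rises. This is costly in clustering, where errors typically decay exponentially in the sample size. Soloff et al. (2024) and Zrnic and Jordan (2023) obtain stability by bagging or randomising the algorithm.

In the clustering literature, Ben-David et al. (2006) observe that symmetry forces asymptotic instability. Gao et al. (2024) give selective tests for Gaussian data, and Dzemski and Okui (2024) give asymptotic confidence sets for group membership. We know of no earlier finite-sample confidence bound that covers overlapping resamples of an arbitrary statistic in an arbitrary metric.

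Sections 2 and 3 describe the model and the procedure. Section 4 contains the main theorem, and Section 5 its consequences for trend curves. All proofs are in the Appendix.

## 2 The model framework

### 2.1 Notation

For partitions $\mathcal P,\mathcal Q$ of $\{1,\dots,n\}$, let $d(\mathcal P,\mathcal Q)$ be the smallest number of indices whose removal makes them coincide. This is an integer-valued metric which is invariant under relabelling of the indices. An involution is a map $\sigma$ with $\sigma\circ\sigma=\mathrm{id}$, the identity included. All maps are assumed measurable.

### 2.2 Model

We observe (1.1) with arbitrary $n$ and $T$. The trends are arbitrary functions, normalised by $\sum_t m_i(t/T)=0$. Two series belong to the same *group* if their trends agree at all points $t/T$. Let $\mathcal P_0$ be the partition into groups, $N$ their number, and $\Gamma$ the group of permutations which map each group to itself.

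Fix disjoint time blocks $\mathcal T_1,\dots,\mathcal T_K$ and put $V_k=\{(\varepsilon_{it},X_{it}):i\le n,\ t\in\mathcal T_k\}$. Serial dependence enters only through the total variation distance $\tau$ between the law of $(V_1,\dots,V_K)$ and the product of its marginals.

Suppose the blocks are intervals separated by $b$ unused time points. Then $\tau=0$ for $b$-dependent panels, and $\tau$ is at most $K-1$ times the $\beta$-mixing coefficient at lag $b$. Lemma A.3 treats the physical dependence measure used by KV.

### 2.3 Assumptions

The following conditions are used only in Section 5.

- **(C1)** For each $k$, the law of $V_k$ is unchanged when the series are permuted by an element of $\Gamma$.
- **(C2)** The output of the algorithm, on the full sample and on each subsample, is unchanged when $Y_{it}$ is replaced by $Y_{it}+a_i+b_i^\top X_{it}$.
- **(C3)** Relabelling the series relabels these outputs accordingly.
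- **(C4)** The full-sample output has at most one singleton cluster.

Condition (C1) requires identical distributions within groups, whereas KV require only equal long-run variances. On the other hand, it allows common factors, nonstationarity and errors without moments. Condition (C2) holds if the algorithm starts from least squares residuals. Random tie-breaking is compatible with (C3) if the random numbers are attached to the series within each block. Condition (C4) can be enforced by merging all singletons.

## 3 The resampling procedure

### 3.1 Construction of the radius

Let $Z=(Z_1,\dots,Z_K)$ be the data, and let $\widehat c=c(Z)$ be a statistic with values in a separable metric space $(\mathcal C,d)$.

Fix $\rho\in[1/2,1)$. A *subsample* $S\subseteq\{1,\dots,K\}$ contains each index independently with probability $\rho$. A *replicate* is a value $F(Z,S,\omega)\in\mathcal C$ which depends on $Z$ only through $(Z_k)_{k\in S}$. Here $\omega$ is an auxiliary random variable, and $Z,S,\omega$ are independent. Typically $F$ recomputes $c$ on the subsample.

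Draw $M$ independent pairs $(S_j,\omega_j)$, fix $1\le\ell\le M$, and define
$$
\widehat R=\text{the $\ell$-th largest of } d\big(\widehat c,F(Z,S_j,\omega_j)\big),\ 1\le j\le M,\qquad \gamma=\frac{\ell}{M+1}.
$$

If $\rho=1/2$, put $L=2$ and $r=0$. If $\rho>1/2$, let $L$ be the smallest integer strictly larger than $1/(1-\rho)$, and define $r\in(0,1)$ by
$$
r^2(1-2/L)=2\rho-1. \tag{3.1}
$$
Note that (3.1) also holds for $\rho=1/2$. Finally, set
$$
\theta=\frac{1-r^2}{L-1+r^2}\in(0,1],\qquad \kappa_1=(2L\gamma)^\theta,\qquad \kappa_2=(4L\gamma)^\theta .
$$
For half-sampling, $L=2$, $\kappa_1=4\gamma$ and $\kappa_2=8\gamma$.

### 3.2 Implementation for trend curves

*Step 1.* Cluster the series using all $K$ blocks. Call the result $\widehat{\mathcal P}$.

*Step 2.* Rerun the algorithm on $M$ subsamples of the blocks and compute $\widehat R$ in the partition metric.

*Step 3.* Report $\widehat{\mathcal P}$ together with $\widehat s=18L\widehat R$.

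## 4 Theoretical properties of the radius

In this section, $Z_1,\dots,Z_K$ are independent but need not be identically distributed. The maps $c$ and $F$ are arbitrary.

**Theorem 4.1.**

(i) *If $(\widehat c',\widehat R')$ is an independent copy of $(\widehat c,\widehat R)$, then*
$$
\mathbb P\Big(d(\widehat c,\widehat c')>2L\max\{\widehat R,\widehat R'\}\Big)\le\kappa_2 .
$$

(ii) *There is a nonrandom point $c^*\in\mathcal C$ such that*
$$
\mathbb P\big(d(\widehat c,c^*)>2L\widehat R\big)\le\sqrt{\kappa_2}.
$$

Part (i) says that two independent studies are unlikely to look stable and yet disagree. Part (ii) turns $2L\widehat R$ into a confidence radius. Its target $c^*$ depends on the distribution and on the procedure, so the theorem controls variability and not bias. Since $d$ may be a maximum over any number of series, locations and scales, no correction for multiplicity is needed.

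**Proposition 4.2.**

(i) *Suppose $\rho=1/2$ or $1/(1-\rho)$ is not an integer. For any $M$ and $\ell$, there is a sequence of examples with $\mathbb P(\widehat R=\widehat R'=1,\ d(\widehat c,\widehat c')=2L)\to1$.*

(ii) *Let $\rho=1/2$, $\ell=1$ and $M\ge2$. For a universal constant $c_0>0$, there is an example with*
$$
\mathbb P(\widehat R=\widehat R'=0,\ \widehat c\ne\widehat c')\ge \frac{c_0}{M\sqrt{\log M}},
$$
*and one with $\mathbb P(\widehat R=0,\ \widehat c\ne c^*)\ge c_0M^{-0.531}$ for every $c^*$.*

For these $\rho$, the factor $2L$ in Theorem 4.1(i) is therefore optimal. For half-sampling with $\ell=1$, the error bound in part (i) is optimal up to a factor of order $\sqrt{\log M}$, and the exponent $1/2$ in part (ii) cannot be raised above $0.531$.

**Remark 4.3 (the bootstrap).** Independent Poisson(1) weights correspond to $\rho=1-1/e$, with $\omega$ supplying the positive weights. This gives $2L=6$.

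For Efron's bootstrap, draw a Poisson$(1.05K)$ number of indices uniformly and use the first $K$ of them. The set of all indices drawn is a subsample with $\rho=1-e^{-1.05}<2/3$, so again $2L=6$. By Chernoff's bound, fewer than $K$ indices are drawn with probability at most $e^{-K/1000}$. Hence Theorem 4.1 holds with an additional error $2Me^{-K/1000}$. The example in Proposition 4.2(i) shows that 6 is optimal here too.

For $\rho>1/2$, our exponent $\theta$ is small and presumably not optimal. Half-sampling is the case with usable numerical bounds.

**Remark 4.4.** The proof joins the data to a mirror image by a chain of $L$ overlapping samples. Related chains are used for Gaussian noise sensitivity by Kindler and O'Donnell (2012). The link between half-samples and random sign vectors appears in Hartigan (1969) and O'Donnell and Wright (2012), and our counting step resembles that of Barber et al. (2021). For $\rho>1/2$ we use reverse hypercontractivity, which Mossel et al. (2006) applied to agreement among noisy copies of a binary string.

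Theorem 4.1 yields a correction for inference after arbitrary selection. As in the locally simultaneous inference of Zrnic and Fithian (2024), only nearby alternatives are counted.

**Corollary 4.5.** *Let $\mathcal C$ be finite. For each $a\in\mathcal C$, let $P_a$ be a valid p-value for a hypothesis $H_a$. Let $\widehat V$ be the number of points within distance $4L\widehat R$ of $\widehat c$. Then*
$$
\mathbb P\Big(H_{\widehat c}\text{ is true and }P_{\widehat c}\le\frac{\alpha}{\widehat V(\widehat V+1)}\Big)\le\alpha+\sqrt{\kappa_2}.
$$

When the distribution has symmetries, we obtain a statement which does not involve $c^*$.

**Theorem 4.6.** *Let $\Gamma$ be a finite group in which every element is a product of two involutions. Suppose $\Gamma$ acts on the sample space of each $Z_k$, preserving its law, and acts isometrically on $\mathcal C$. Suppose $c(gz)=gc(z)$ and $F(gz,S,\omega)=gF(z,S,\omega)$ for all $g\in\Gamma$. Then, with probability at least $1-4\kappa_1$,*
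$$
\max_{g\in\Gamma}d(\widehat c,g\widehat c)\le8L\widehat R
\qquad\text{and}\qquad
\frac1{|\Gamma|}\sum_{g\in\Gamma}d(\widehat c,g\widehat c)\le6L\widehat R .
$$

The group need not be known, since it is not used to compute $\widehat R$.

## 5 Clustering

We return to model (1.1). For a partition $\mathcal P$, the quantity
$$
s(\mathcal P)=\sum_{G\in\mathcal P_0}\Big(|G|-\max_{B\in\mathcal P}|G\cap B|\Big)
$$
is the smallest number of series whose removal leaves no group split.

**Theorem 5.1.** *Under (C1)–(C4), the following statements hold simultaneously with probability at least $1-4\kappa_1-\tau$.*

(a) *$s(\widehat{\mathcal P})\le\widehat s$.*

(b) *$N$ is at least the number of clusters with more than $\widehat s$ members.*

(c) *If $\widehat{\mathcal P}$ has $N$ clusters, each with more than $\widehat s$ members, then $d(\widehat{\mathcal P},\mathcal P_0)\le\widehat s$.*

The choice $\rho=1/2$, $\ell=1$, $M=319$ gives the statement in the Introduction. We have not optimised the constant in $\widehat s$. Statements (a) and (b) are necessarily one-sided, because two groups with arbitrarily close trends cannot be told from a single group.

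The bound adapts to the unknown accuracy of the algorithm. Let $e_1$ and $e_\rho$ be the expected distances from $\mathcal P_0$ of $\widehat{\mathcal P}$ and of one replicate.

**Proposition 5.2.** *It holds that $\mathbb E\widehat R\le e_1+e_\rho/\gamma$. If $M$ is fixed, and $\widehat{\mathcal P}$ and a single replicate each equal $\mathcal P_0$ with probability tending to one, then $\mathbb P(\widehat s=0)\to1$.*

We finally ask where the clusters differ. For this we assume:

- **(C5)** There are no covariates, and the error series $(\varepsilon_{it})_{t\le T}$ are i.i.d. across $i$.

Let $\mathcal G_T$ be a finite set of location-scale points $(u,h)$. Let $w_t(u,h)$ be weights which vanish unless $t/T\in[u-h,u+h]$, such as those of KV. With $\bar Y_i=T^{-1}\sum_tY_{it}$, put
$$
\psi_i(u,h)=\sum_t w_t(u,h)(Y_{it}-\bar Y_i).
$$
For a cluster $B$, let $\widehat H_B^{u,h}$ be the empirical distribution function of $\{\psi_i(u,h):i\in B\}$. Set
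$$
\lambda=\log\frac{2n|\mathcal G_T|}{\alpha},\qquad \widehat\nu=2L\widehat R,\qquad q_B=\frac{\sqrt{(|B|+\widehat\nu)\lambda/2}+\widehat\nu}{|B|}.
$$
We declare clusters $B$ and $B'$ different on $[u-h,u+h]$ if $\|\widehat H_B^{u,h}-\widehat H_{B'}^{u,h}\|_\infty>q_B+q_{B'}$.

**Proposition 5.3.** *Assume (C2) and (C5).*

(i) *With probability at least $1-\alpha-\sqrt{\kappa_2}-\tau$, every declaration is correct: there are $i\in B$ and $j\in B'$ whose trends differ somewhere on the interval.*

(ii) *Let $T\to\infty$ with $\rho,\gamma,\alpha$ fixed. Suppose the errors are Gaussian and $0<\operatorname{Var}\psi_i(u,h)\le C$. Let $G,G'$ be groups with at least $n_0$ members, and let $\mu$ be the difference between their values of $\mathbb E\psi_i(u,h)$. If*
$$
\sqrt{\lambda/n_0}+(e_1+e_\rho)/n_0=o\big(\min\{1,|\mu|\}\big),
$$
*then, with probability tending to one, the clusters matching $G$ and $G'$ are declared different on $[u-h,u+h]$.*

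With the weights of KV, a trend difference of constant sign and size $\Delta$ gives $|\mu|\asymp\Delta\sqrt{Th}$. Suppose that $\lambda=o(n_0)$ and $e_1+e_\rho=O(\sqrt{n_0\lambda})$. Then differences $\Delta\gg\sqrt{\lambda/(n_0Th)}$ are detected. For $n$ polynomial in $T$, this improves the pairwise rate $\sqrt{\log T/(Th)}$ of KV by a factor $\sqrt{n_0}$, even when the number of misclassified series diverges.

## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Ben-David, S., von Luxburg, U. and Pál, D. (2006). A sober look at clustering stability. *Proc. COLT*.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Dzemski, A. and Okui, R. (2024). Confidence set for group membership. *Quant. Econ.* 15.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.

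Felsenstein, J. (1985). Confidence limits on phylogenies: an approach using the bootstrap. *Evolution* 39.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

Khismatullina, M. and Vogt, M. (2022). Multiscale comparison of nonparametric trend curves. arXiv:2209.10841.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *Proc. CCC*.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154.

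O'Donnell, R. and Wright, J. (2012). A new point of NP-hardness for unique games. *Proc. STOC*.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. *J. Econometrics* 216.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Ann. Statist.* 51.

## A Appendix

### Auxiliary results

An *$r$-correlated copy* of $w\in\{-1,1\}^K$ is obtained by flipping each coordinate independently with probability $(1-r)/2$.

**Proposition A.1** (Borell, 1982; Mossel et al., 2006, Theorem 3.2 with $q=0$, $p=1-r^2$). *Let $0\le r<1$, and let $A\subseteq\{-1,1\}^K$ have uniform measure $a>0$. Let $f(w)$ be the probability that an $r$-correlated copy of $w$ lies in $A$. For uniform $w$, it holds that $\mathbb E\log f(w)\ge(\log a)/(1-r^2)$.*

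For $r=0$ this is trivial, so the half-sampling results do not depend on it.

**Lemma A.2.** *There are random vectors $x^0,\dots,x^L$, each uniform on $\{-1,1\}^K$, with $x^L=-x^0$ and the following properties.*

(a) *For $1\le l\le L$, the set $S^l=\{k:x^{l-1}_k=x^l_k\}$ has the law of a subsample. It is independent of $x^{l-1}$, and it is independent of $x^l$.*

(b) *If $A$ has uniform measure $a$, then $\mathbb P(x^0,\dots,x^{L-1}\in A)\ge a^{1+1/\theta}$.*

**Proof.** Let $w^0$ be uniform, and let $J_1,\dots,J_K$ be uniform on $\{1,\dots,L\}$, all independent. Put $w^l_k=-w^0_k$ if $J_k\le l$ and $w^l_k=w^0_k$ otherwise. Each $w^l$ is uniform, $w^L=-w^0$, and $\mathbb E[w^{l-1}_kw^l_k]=1-2/L$. Given these vectors, let $x^0,\dots,x^{L-1}$ be independent $r$-correlated copies of $w^0,\dots,w^{L-1}$, and put $x^L=-x^0$.

By (3.1), $\mathbb E[x^{l-1}_kx^l_k]=2\rho-1$ for $1\le l\le L$. Different coordinates are independent, and the law of $(x^{l-1}_k,x^l_k)$ is invariant under a joint change of sign. This gives (a).

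For $a>0$, Jensen's inequality and Proposition A.1 give
$$
\mathbb P(x^0,\dots,x^{L-1}\in A)=\mathbb E\prod_{l<L}f(w^l)\ge\exp\Big(\sum_{l<L}\mathbb E\log f(w^l)\Big)\ge a^{L/(1-r^2)}.
$$
Since $L/(1-r^2)=1+1/\theta$, this is (b). ∎

**Lemma A.3.** *Suppose there are no covariates and $\varepsilon_{it}=g_i(\dots,\eta_{t-1},\eta_t)$ is square integrable, with i.i.d. innovations $\eta_t$. Let $\delta_2(g_i,s)$ be the $\mathcal L^2$-norm of the change in $\varepsilon_{it}$ when $\eta_{t-s}$ is replaced by an independent copy, and put $\Theta_j=\max_i\sum_{s\ge j}\delta_2(g_i,s)$. Let the blocks be intervals separated by at least $b$ time points. If independent $N(0,v^2)$ noise is added to the observations, the resulting panel satisfies*
$$
\tau\le v^{-1}\Big(nK\sum_{j>b}\Theta_j^2\Big)^{1/2}.
$$

Under the error conditions of KV, $n$ is fixed and $\Theta_j=O(j^{-\zeta})$ for some $\zeta>1$. Taking $K\asymp b\asymp T^{1/3}$ and $v\to0$ slowly gives $\tau\to0$, while only $O(T^{2/3})$ time points are unused.

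**Proof.** For block $k\ge2$, replace all innovations up to the end of block $k-1$ by independent copies, using fresh copies for each $k$. The resulting blocks $\varepsilon^*$ are independent and have the original marginal laws.

If $t\in\mathcal T_k$ lies $j$ steps after the end of block $k-1$, the conditional Efron–Stein inequality gives $\mathbb E(\varepsilon_{it}-\varepsilon^*_{it})^2\le\sum_{s\ge j}\delta_2(g_i,s)^2\le\Theta_j^2$. Summing over series and blocks yields $\mathbb E\|\varepsilon-\varepsilon^*\|^2\le nK\sum_{j>b}\Theta_j^2$. The total variation distance between $N(y,v^2I)$ and $N(y^*,v^2I)$ is at most $\|y-y^*\|/v$. Averaging over the coupling proves the claim. ∎

### Proof of Theorem 4.1

Steps 1 and 2 concern a single symmetry. Step 3 creates such a symmetry from two independent samples, and Step 4 constructs $c^*$.

**Step 1.** Suppose an involution $\sigma$ acts on the sample space of each $Z_k$, preserving its law, and acts isometrically on $\mathcal C$. Suppose $c(\sigma z)=\sigma c(z)$ and $F(\sigma z,S,\omega)=\sigma F(z,S,\omega)$. Define
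$$
D(z)=d\big(c(z),\sigma c(z)\big),\qquad p(z)=\mathbb P_{S,\omega}\Big(d\big(c(z),F(z,S,\omega)\big)\ge\frac{D(z)}{2L}\Big).
$$
We claim that
$$
\mathbb P\big(p(Z)\le t\big)\le(2Lt)^\theta\qquad\text{for all }t\ge0. \tag{A.1}
$$

Fix $z$. For $x\in\{-1,1\}^K$, let $z[x]$ be obtained by applying $\sigma$ to the blocks with $x_k=-1$. Let $A=\{x:p(z[x])\le t\}$, and let $a=a(z)$ be its uniform measure. Since $z[-x]=\sigma z[x]$ and $p\circ\sigma=p$, we have $A=-A$.

Take the chain of Lemma A.2 and, independently of it, copies $\omega^1,\dots,\omega^L$ of $\omega$. Put $c_l=c(z[x^l])$, so that $c_L=\sigma c_0$. The samples $z[x^{l-1}]$ and $z[x^l]$ agree on $S^l$. They therefore share the replicate
$$
F_l=F(z[x^{l-1}],S^l,\omega^l)=F(z[x^l],S^l,\omega^l).
$$
Consider the sum of $2L$ terms
$$
\Sigma=\sum_{l=1}^L\big\{d(c_{l-1},F_l)+d(c_l,F_l)\big\}.
$$
For every $0\le j\le L$,
$$
D(z[x^j])\le d(c_j,c_L)+d(\sigma c_0,\sigma c_j)=d(c_j,c_L)+d(c_0,c_j)\le\Sigma .
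$$
Hence the largest term of $\Sigma$, say $d(c_j,F_l)$ with $j\in\{l-1,l\}$, is at least $D(z[x^j])/(2L)$.

If $x^0,\dots,x^{L-1}\in A$, then also $x^L\in A$. In that case one of the $2L$ events
$$
\Big\{x^j\in A,\ d(c_j,F_l)\ge\frac{D(z[x^j])}{2L}\Big\},\qquad 1\le l\le L,\ j\in\{l-1,l\},
$$
occurs. By Lemma A.2(a), each has probability $\mathbb E[1_A(x^j)\,p(z[x^j])]\le at$. Lemma A.2(b) now gives $a^{1+1/\theta}\le2Lat$, that is, $a(z)\le(2Lt)^\theta$.

The blocks are independent and their laws are $\sigma$-invariant, so $Z[x]$ has the law of $Z$ for every $x$. Thus $\mathbb P(p(Z)\le t)=\mathbb E\,a(Z)$, which proves (A.1).

**Step 2.** The event $D(Z)>2L\widehat R$ occurs exactly when fewer than $\ell$ of the $M$ distances are at least $D(Z)/(2L)$. Given $Z$, its probability is $\mathbb P(U>p(Z)\mid Z)$, where $U$ is the $\ell$-th smallest of $M$ independent uniform variables, independent of $Z$. Since $\mathbb EU=\gamma$, (A.1) and Jensen's inequality yield
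$$
\mathbb P\big(d(\widehat c,\sigma\widehat c)>2L\widehat R\big)\le\mathbb E(2LU)^\theta\le\kappa_1 . \tag{A.2}
$$

**Step 3.** We now drop the symmetry assumption. Let $Z'$ be an independent copy of $Z$. The pairs $(Z_k,Z_k')$ are independent, and their laws are invariant under the swap $\sigma$ of the two entries. Equip $\mathcal C\times\mathcal C$ with the maximum metric and the same swap.

Step 1 applies to the statistic $(c(z),c(z'))$ and the replicates $(F(z,S,\omega),F(z',S,\omega))$. Here $D=d(c(z),c(z'))$ and $p\le p_1+p_2$, where
$$
p_1=\mathbb P_{S,\omega}\Big(d\big(c(z),F(z,S,\omega)\big)\ge\frac D{2L}\Big)
$$
and $p_2$ is defined likewise with $z'$.

Given $(Z,Z')$, the radii $\widehat R$ and $\widehat R'$ are independent. With $U'$ an independent copy of $U$, the argument of Step 2 gives
$$
\begin{aligned}
\mathbb P\big(d(\widehat c,\widehat c')>2L\max\{\widehat R,\widehat R'\}\big)&=\mathbb P(U>p_1,\ U'>p_2)\\
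&\le\mathbb P(p\le U+U')\le\mathbb E\{2L(U+U')\}^\theta\le\kappa_2 .
\end{aligned}
$$
This proves (i).

**Step 4.** We may assume $\kappa_2<1$. On an enlarged probability space, there is a uniform variable $W$ such that $\widehat R$ is its quantile function evaluated at $W$. Let $(\widehat c',\widehat R',W')$ be an independent copy of $(\widehat c,\widehat R,W)$, and put $\pi(y)=\mathbb P(d(\widehat c,y)>2L\widehat R)$.

On $\{W>W'\}$ we have $\widehat R\ge\widehat R'$. By (i), symmetry, and conditioning on the copy,
$$
\kappa_2\ge2\,\mathbb P\big(d(\widehat c,\widehat c')>2L\widehat R,\ W>W'\big)\ge2\,\mathbb E\big(\pi(\widehat c')-W'\big)_+ .
$$
If $\pi(y)>\sqrt{\kappa_2}$ for all $y\in\mathcal C$, the right-hand side would strictly exceed $2\,\mathbb E(\sqrt{\kappa_2}-W')_+=\kappa_2$. Hence some $c^*$ satisfies $\pi(c^*)\le\sqrt{\kappa_2}$. ∎

### Proof of Proposition 4.2

(i) By assumption, we can choose $\beta$ with $1-\rho<\beta<1/(L-1)$. Let the $Z_k$ be uniform on $\{1,\dots,K^2\}$. Let $\mathcal C$ consist of the words of length $K$ over this alphabet and a blank symbol. Join each word without blanks to every word obtained from it by blanking between $1$ and $\beta K$ letters. Let $d$ be the graph distance, truncated at $2L$.

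Put $c(z)=z$, and let $F$ blank the letters outside $S$. As $K\to\infty$, with probability tending to one, $\widehat R=\widehat R'=1$ and the words $Z,Z'$ differ in every letter. The graph is bipartite, and two steps starting from a word without blanks change at most $\beta K$ letters. Since $(L-1)\beta<1$, we get $d(Z,Z')=2L$.

(ii) Let the $Z_k$ be Bernoulli$(\xi/K)$, $\mathcal C=\{0,1\}$, $c(z)=\max_kz_k$ and $F=\max_{k\in S}z_k$, with $F=0$ for empty $S$. Put $u_y=\mathbb P(\widehat c=y,\widehat R=0)$ and $j=\lceil\log_2M\rceil$.

If exactly $j$ blocks equal one, all replicates equal one with probability $(1-2^{-j})^M\ge1/4$. Using $j!\le e\,j^{j+1/2}e^{-j}$, we obtain as $K\to\infty$
$$
u_0\to e^{-\xi},\qquad \liminf u_1\ge\frac{e^{-\xi}(e\xi/j)^j}{4e\sqrt j}.
$$
For $\xi=j/2$, this gives $\liminf u_0u_1\ge2^{-j}/(4e\sqrt j)$, which proves the first claim. For $\xi=j/e$, it gives $\liminf\min\{u_0,u_1\}\ge e^{-j/e}/(4e\sqrt j)$. The second claim follows because $1/(e\log2)<0.531$. ∎

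### Proof of Corollary 4.5

List the points of $\mathcal C$ as $a_1,a_2,\dots$ in order of increasing distance from $c^*$. Suppose that $\widehat c=a_j$ and $d(\widehat c,c^*)\le2L\widehat R$. Then $a_1,\dots,a_j$ all lie within $4L\widehat R$ of $\widehat c$, so $j\le\widehat V$. A false rejection then requires $P_{a_j}\le\alpha/\{j(j+1)\}$ for some true $H_{a_j}$. This has probability at most $\sum_j\alpha/\{j(j+1)\}\le\alpha$. Theorem 4.1(ii) completes the proof. ∎

### Proof of Theorem 4.6

Write $g=\sigma\sigma'$ with involutions $\sigma,\sigma'$. Then $d(\widehat c,g\widehat c)\le d(\widehat c,\sigma\widehat c)+d(\widehat c,\sigma'\widehat c)$. By (A.2), each fixed $g$ lies outside
$$
\Gamma_0=\{g:d(\widehat c,g\widehat c)\le4L\widehat R\}
$$
with probability at most $2\kappa_1$. By Markov's inequality, $|\Gamma_0|>|\Gamma|/2$ with probability at least $1-4\kappa_1$.

On this event, $\Gamma_0$ meets $g\Gamma_0^{-1}$ for every $g$. Thus $g$ is a product of two elements of $\Gamma_0$, and $d(\widehat c,g\widehat c)\le8L\widehat R$. The average over $\Gamma$ is at most $(4L\widehat R+8L\widehat R)/2=6L\widehat R$. ∎

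### Proof of Theorem 5.1

We first show that, for a partition $\mathcal P$ with at most one singleton and for $g$ uniform on $\Gamma$,
$$
s(\mathcal P)-1<3\,\mathbb E_g\,d(\mathcal P,g\mathcal P). \tag{A.3}
$$

For $i$ in the group $G$, put $v_i=1-\max_{B\in\mathcal P}|G\cap B|/|G|$. Then $0\le v_i<1$ and $\sum_iv_i=s(\mathcal P)$. Let $j\ne i$. Given $g^{-1}j=y$, the index $g^{-1}i$ is uniform on $G\setminus\{y\}$, and at least $v_i|G|$ members of $G$ lie outside the cluster of $y$. So $g\mathcal P$ separates $i$ and $j$ with probability at least $v_i$, and by symmetry at least $(v_i+v_j)/2$.

Divide each cluster of $\mathcal P$ into disjoint pairs, omitting a member with the smallest $v_i$ if its size is odd. In a cluster with at least two members, the pairs carry at least two thirds of the weight. A singleton has weight less than one. Hence the total weight of all pairs exceeds $\frac23(s(\mathcal P)-1)$. Each pair separated by $g\mathcal P$ forces the removal of one of its members. Taking expectations proves (A.3).

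By (C2), all outputs are functions of the blocks $Z_k=\{(m_i(t/T)+\varepsilon_{it},X_{it}):i\le n,\ t\in\mathcal T_k\}$ and of the resampling variables. At a cost of $\tau$ in probability, we may take these blocks to be independent. Their laws are $\Gamma$-invariant by (C1). Every cycle is a product of two involutions of its support, so every element of $\Gamma$ is a product of two involutions in $\Gamma$.

By (C3), Theorem 4.6 applies. Together with (C4) and (A.3), it gives $s(\widehat{\mathcal P})-1<18L\widehat R$ with the stated probability. Both sides are integers, which proves (a).

Now assign each group to a cluster containing the largest number of its members. Remove the $s(\widehat{\mathcal P})$ series which lie outside the cluster assigned to their group. A cluster which receives no group is removed entirely, so it has at most $\widehat s$ members. This proves (b). In case (c), the assignment is onto and hence bijective, so the two partitions coincide after the removal. ∎

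### Proof of Proposition 5.2

By the triangle inequality, $\widehat R$ is at most $d(\widehat{\mathcal P},\mathcal P_0)$ plus the $\ell$-th largest distance of a replicate from $\mathcal P_0$. The latter is at most $1/\ell$ times the sum of these $M$ distances, and $M/\ell\le1/\gamma$. The second claim follows from a union bound. ∎

### Proof of Proposition 5.3

We use Massart's (1990) inequality: for $k$ i.i.d. variables $\psi_i$ with distribution function $H$,
$$
\mathbb P\Big(\sup_x\Big|\sum_i\{1(\psi_i\le x)-H(x)\}\Big|>\sqrt{k\lambda/2}\Big)\le2e^{-\lambda}. \tag{A.4}
$$

(i) By (C2) and Theorem 4.1(ii), there is a nonrandom partition $\mathcal P^*$ such that $d(\widehat{\mathcal P},\mathcal P^*)\le\widehat\nu$ with probability at least $1-\sqrt{\kappa_2}-\tau$.

For each $(u,h)$, divide the series into classes whose trends agree at all design points in $[u-h,u+h]$. Within a class $E$, the variables $\psi_i(u,h)$ are i.i.d., say with distribution function $H_E$. There are at most $n$ nonempty sets of the form $B^*\cap E$ with $B^*\in\mathcal P^*$, and they are nonrandom. With probability at least $1-\alpha$, the event in (A.4) occurs for none of these sets and none of the points $(u,h)$.

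Suppose both favourable events hold, and let a cluster $B$ be contained in a class $E$. There is a set $B^*\in\mathcal P^*\cup\{\emptyset\}$ with $|B\triangle B^*|\le\widehat\nu$. Since $B\subseteq E$, we also have $|B\triangle(B^*\cap E)|\le\widehat\nu$. Each summand in (A.4) is bounded by one in absolute value, so
$$
\|\widehat H_B^{u,h}-H_E\|_\infty\le q_B .
$$
If no $i\in B$ and $j\in B'$ differ on the interval, then $B$ and $B'$ lie in the same class. By the triangle inequality, they are not declared different.

(ii) Put $\epsilon_T=\sqrt{\lambda/n_0}+(e_1+e_\rho)/n_0$. By Proposition 5.2, both $d(\widehat{\mathcal P},\mathcal P_0)$ and $\widehat\nu$ are $O_p(e_1+e_\rho)=o_p(n_0)$. With probability tending to one, there are thus distinct clusters $B,B'$ with $|B\triangle G|,|B'\triangle G'|\le d(\widehat{\mathcal P},\mathcal P_0)$.

Let $H_G$ and $H_{G'}$ be the distribution functions of $\psi_i(u,h)$ in the two groups. By (A.4), $\|\widehat H_B^{u,h}-H_G\|_\infty+q_B=O_p(\epsilon_T)$, and likewise for $B'$. The two distributions are normal with the same bounded variance and with means differing by $\mu$. Hence $\|H_G-H_{G'}\|_\infty\ge c_1\min\{1,|\mu|\}$ for a constant $c_1>0$. Since $\epsilon_T=o(\min\{1,|\mu|\})$, the clusters are declared different with probability tending to one. ∎
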